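\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Uniform comparison bounds for algebraic Riccati equations\\ with an M-matrix plus a complex diagonal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study nonsymmetric algebraic Riccati equations whose coefficient matrix, of order $N$, is $M+Z$, where $M$ is a real M-matrix with nonnegative row sums and $Z$ is a complex diagonal matrix. The diagonal entries of $Z$ lie, with an angular margin $\delta$, in a half-plane obtained by turning the right half-plane through at most $\pi/N-\delta$. Such a matrix need not be an H-matrix. We prove that the extremal solution is nevertheless bounded entrywise by a multiple of the minimal nonnegative solution for $M+|Z|$, with a factor depending only on $N$ and $\delta$. We also prove that its $\infty$-norm is at most $(4/\sin\delta)^{9N}$, and that the angle $\pi/N$ cannot be increased.

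For fluid queues with $N$ phases and nonzero rates, these bounds give Laplace inversion formulas whose length is independent of the rates and of the time. In exact arithmetic, the distribution of the first return time is obtained with absolute error $\varepsilon$ from $O(N\log(1/\varepsilon)+N^2\log N)$ Riccati equations. It is obtained with entrywise relative error $\varepsilon$ from at most $13N(\ln(1/\varepsilon)+c_N)$ equations, where $c_N$ depends only on $N$. For $N\ge5$, every linear formula with fixed nodes and weights needs $\Omega(N\log(1/\varepsilon))$ nodes as $\varepsilon\to0$.

\medskip\noindent
\emph{Keywords:} complex nonsymmetric algebraic Riccati equation; comparison theorem; extremal solution; doubling algorithm; fluid queue; Laplace inversion.
\end{abstract}

\section{Introduction}

We consider the nonsymmetric algebraic Riccati equation (NARE)
\begin{equation}\label{nare}
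XCX-XD-AX+B=0
\end{equation}
for $X\in\mathbb C^{m\times n}$, together with its dual $YBY-YA-DY+C=0$. Put $N=m+n$ and
\[
Q=\begin{pmatrix}D&-C\\-B&A\end{pmatrix},\qquad
J=\begin{pmatrix}I_n&0\\0&-I_m\end{pmatrix},\qquad H=JQ .
\]

We write $\one$ for a vector of ones, $e_k$ for a coordinate vector and $\ii$ for the imaginary unit. Moduli of matrices and inequalities between matrices are entrywise, and $\|\cdot\|_\infty$ is the maximum absolute row sum. For real $\theta$ and $0<\delta<\pi/2$, let
\[
\Pi_\theta=\{z:\re(e^{-\ii\theta}z)>0\},\qquad
\Sigma(\theta,\delta)=\{z\ne0:\re(e^{-\ii\theta}z)\ge|z|\sin\delta\}.
\]
A diagonal matrix is said to lie in one of these sets if all its diagonal entries do. Throughout, $\chi=e^{-\ii\theta}$ and $\kappa=1/\sin\delta$.

\begin{definition}
A solution $\Phi$ of \eqref{nare} is \emph{$\theta$-extremal} if the eigenvalues of $D-C\Phi$ and of $A-\Phi C$ lie in $\Pi_\theta$.
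\end{definition}

\begin{definition}\label{defcycle}
Let $M$ be a real matrix of order $N$ with nonpositive off-diagonal entries and $M\one\ge0$. An integer $\ell$ with $2\le\ell\le N$ is a \emph{cycle bound} for $M$ in either of two cases: the directed graph of $M$ has no simple cycle longer than $\ell$, or $VM$ is symmetric for some positive diagonal $V$. The value $\ell=N$ is always a cycle bound.
\end{definition}

\begin{definition}
Let $0<\delta<\pi/\ell$. The NARE \eqref{nare} is in class $\mathbb S(\ell,\delta)$ if $Q=M+Z$, where $M$ is as in Definition \ref{defcycle} with cycle bound $\ell$, and $Z$ is a diagonal matrix in $\Sigma(\theta,\delta)$ for some $|\theta|\le\pi/\ell-\delta$.
\end{definition}

When $Q$ is a nonsingular M-matrix, \eqref{nare} has a minimal nonnegative solution \cite{Guo01}. Guo \cite{Guo07} passed to H-matrices with positive diagonal. Liu and Xue \cite{LX} introduced the class $\mathbb H^*$. It is defined by requiring the matrix $\widehat Q$, with diagonal entries $\re Q_{kk}$ and off-diagonal entries $-|Q_{kl}|$, to be a nonsingular M-matrix. Guo, Liu and Xue \cite{GLX} rotated such equations to speed up the doubling algorithm. Dong, Li and Liu \cite{DLL} introduced the classes $\mathbb H^\omega$, in which the right half-plane is replaced by a rotated one; see also \cite{DL}. The central estimate of this theory is the comparison $|\Phi|\le\widetilde\Phi$ with the solution of a real equation. In all these classes $Q$ is an H-matrix.

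The complex equations come from fluid queues \cite{BOT,LX}. There $Q=\Lambda(sI-T)$, where $T$ is a Markov generator and $\Lambda$ is a positive diagonal matrix. The solution is the Laplace--Stieltjes transform at $s$ of a first return time, and the aim is to invert this transform. Rapidly convergent contour methods \cite{AW,WT} use points with $\re s<0$. But $Q$ is not an H-matrix if $|s-T_{kk}|<|T_{kk}|$ for all $k$. When no state is absorbing, this happens near the origin on every ray in the open left half-plane, and that region is the one needed for large times. Deniskin and Poloni \cite{DP} obtained error bounds for the inversion through rational approximation of the exponential, on a domain that is adapted to the model and to the time.

In this paper we carry the comparison theorem beyond H-matrices, with constants that do not depend on the entries of $Q$.
\begin{enumerate}
\item In class $\mathbb S(\ell,\delta)$, the extremal solution satisfies $|\Phi|\le\Gamma(N,\delta)\widetilde\Phi$, where $\widetilde\Phi$ is the minimal nonnegative solution for $M+|Z|$ (Theorem \ref{comp}).
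\item In class $\mathbb S(N,\delta)$, it satisfies $\|\Phi\|_\infty\le(4/\sin\delta)^{9n}$ (Theorem \ref{norm}).
\item One inversion formula serves all times and all fluid queues with $N$ phases, nonzero rates and cycle bound $\ell$. It reaches entrywise relative error $\varepsilon$ with at most $13\ell(\ln(1/\varepsilon)+c_N)$ NAREs. For absolute error the count is explicit and polynomial in $N$ (Theorem \ref{inv}).
\item For $4\le\ell<N$ and $\varepsilon\to0$, the order $\ell\ln(1/\varepsilon)$ is optimal among linear formulas with fixed nodes and weights (Theorem \ref{lower}).
\end{enumerate}
The off-diagonal entries of $Q$ are real here, as they are for fluid queues. Thus $\mathbb S(\ell,\delta)$ does not contain $\mathbb H^\omega$.

The angle $\pi/N$ is the Dmitriev--Dynkin angle for eigenvalues of stochastic matrices \cite{DD}, and its refinement by cycle length is due to Kellogg and Stephens \cite{KS}. A version for quadratic forms, proved by decomposition into cycles, appears in \cite{OIK}. Existence of the extremal solution follows from it by a classical argument with an indefinite form. That argument bounds $\Phi$ only in a weighted norm whose weights can be arbitrarily unbalanced (Example \ref{ex2}). Our main task is to remove the weights. For scalar L\'evy processes, continuation of Wiener--Hopf factors to sectors has been used for numerical inversion in \cite{BL}.

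Section 2 collects the lemmas, and Section 3 proves existence and uniqueness. Sections 4 and 5 prove the two uniform bounds. Section 6 shows that the doubling algorithm computes the solution. Section 7 treats fluid queues, Section 8 gives examples on sharpness, and Section 9 concludes.

\section{Preliminary knowledge}

\begin{lemma}[\cite{Guo01,GH,LX}]\label{known}
Let $\widetilde Q$ be a nonsingular M-matrix with $\widetilde Q\one>0$, partitioned like $Q$.

1. Its NARE has a minimal nonnegative solution $\widetilde\Phi$. The matrices $\widetilde R=\widetilde D-\widetilde C\widetilde\Phi$ and $\widetilde A-\widetilde\Phi\widetilde C$ are nonsingular M-matrices, so $\widetilde\Phi$ is $0$-extremal.

2. If $\widehat Q\ge\widetilde Q$, then \eqref{nare} has a $0$-extremal solution $\Phi$, and $|\Phi|\le\widetilde\Phi$.
\end{lemma}

The real equation gives $(\widetilde A-\widetilde\Phi\widetilde C)(\one-\widetilde\Phi\one)=(\widetilde\Phi,\ I)\widetilde Q\one\ge0$. Hence
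\begin{equation}\label{rows}
\widetilde\Phi\one\le\one,\qquad \widetilde R\one\ge\widetilde D\one-\widetilde C\one>0 .
\end{equation}

\begin{lemma}\label{cycle}
Let $r\ge2$, $x_1,\dots,x_r\in\mathbb C$ and $x_{r+1}=x_1$. Put $q=\sum_{a=1}^r\bar x_a(x_a-x_{a+1})$. Then $\re q=\frac12\sum_a|x_a-x_{a+1}|^2$, and either $q=0$ or $|\arg q|\le\pi/2-\pi/r$.
\end{lemma}

\begin{proof}
The first claim follows by expanding the squares. The cyclic shift is normal, so $q$ is a nonnegative combination of the numbers
\[
1-e^{2\pi\ii a/r}=2\sin(\pi a/r)\,e^{\ii(\pi a/r-\pi/2)},\qquad 1\le a<r. \qedhere
\]
\end{proof}

Suppose that $M\one=0$ and $V=\diag(v)$ with $v\ge0$. Then
\begin{equation}\label{flow}
x^*VMx=\sum_{r\ne l}f_{rl}\,\bar x_r(x_r-x_l),\qquad f_{rl}=-v_rM_{rl}\ge0 .
\end{equation}
We regard $f$ as a flow on the graph of $M$. Its net outflow at the vertex $r$ is $(v^TM)_r$. Recall that a nonnegative flow is a nonnegative combination of simple cycles and of simple paths from its sources to its sinks.

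\begin{lemma}\label{weights}
Let $M$ have cycle bound $\ell$, and let $\eta>0$. There is a positive diagonal $V$ such that $\re(\chi x^*VMx)\ge-\eta\,x^*Vx$ for all $x$ and all $|\theta|\le\pi/\ell$.
\end{lemma}

\begin{proof}
Note that $\cos\theta\ge0$. If $VM$ is symmetric, it is positive semidefinite, because the eigenvalues of $M$ have nonnegative real parts. This settles that case.

Otherwise, permute $M$ to block triangular form with irreducible diagonal blocks $M_b$. Each satisfies $M_b\one\ge0$. Take for the weights on this block a positive left null vector of $M_b-\diag(M_b\one)$. The flow in \eqref{flow} is then a combination of simple cycles of length at most $\ell$. By Lemma \ref{cycle}, the inequality holds for $M_b$ with $\eta=0$. Multiplying the weights of successive blocks by suitable constants makes the off-diagonal blocks of $V^{1/2}MV^{-1/2}$ as small as we wish.
\end{proof}

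\begin{lemma}\label{res}
Let $M$ be a real matrix of order at most $N$ with nonpositive off-diagonal entries and $M\one\ge0$. Let $|\theta|\le\pi/N-\delta$. Let $Z$ be a diagonal matrix in $\Sigma(\theta,\delta)$, and let $Y$ be a diagonal matrix in the closure of $\Pi_\theta$. Then $M+Z+Y$ is nonsingular and
\[
\big\|(M+Z+Y)^{-1}|Z|\big\|_\infty\le5\kappa^2 .
\]
\end{lemma}

\begin{proof}
After moving $\diag(M\one)$ into $Y$, we may assume that $M\one=0$. Put $W=|Z|$, and suppose that $(M+Z+Y)x=Wg$ with $\|g\|_\infty\le1$. It suffices to prove $|x_k|\le5\kappa^2$ for each $k$. The case $g=0$ then gives nonsingularity.

Fix $k$, and let
\[
v^T=e_k^T(M+\kappa^{-2}W)^{-1}\ge0,\qquad p_r=\kappa^{-2}v_rW_{rr}.
\]
Then $v^TM=e_k^T-p^T$ and $\sum_rp_r=1$. So the flow in \eqref{flow} consists of simple cycles and, for each $r\ne k$, of simple paths from $k$ to $r$ with total weight $p_r$.

The cycles contribute nonnegative terms to $\re(\chi x^*VMx)$. A path from $k$ to $r$ of unit weight contributes $q-\bar x_r(x_r-x_k)$ to $x^*VMx$, where $q$ is the sum of Lemma \ref{cycle} for the closed path. That lemma gives
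\[
\re(\chi q)\ge|q|/\kappa\ge|x_r-x_k|^2/(2\kappa).
\]
Put $a^2=\sum_rp_r|x_r-x_k|^2$ and $b^2=\sum_rp_r|x_r|^2$, with $a,b\ge0$. By the Cauchy--Schwarz inequality,
\[
\re(\chi x^*VMx)\ge\frac{a^2}{2\kappa}-ab,\qquad
\re(\chi x^*V(Z+Y)x)\ge\kappa b^2,\qquad
|x^*VWg|\le\kappa^2b .
\]
Therefore $a^2/(2\kappa)-ab+\kappa b^2\le\kappa^2b$, that is,
\[
(a-\kappa b)^2+\kappa^2(b-\kappa)^2\le\kappa^4 .
\]
Hence $b\le2\kappa$ and $a\le3\kappa^2$, and $|x_k|\le a+b\le5\kappa^2$.
\end{proof}

The next estimate is known in linear systems theory \cite{ZDG}. We include its short proof.

\begin{lemma}\label{hankel}
Let $g\in L^1(\mathbb R)$ be a scalar function whose Fourier transform is bounded by $\beta$. Suppose that $g(y)=c^Te^{-Ly}b$ for $y>0$, where $L$ has order $d$ and its eigenvalues lie in $\Pi_0$. Then $\int_0^\infty|g(y)|\,dy\le2d\beta$.
\end{lemma}

\begin{proof}
The operator on $L^2(0,\infty)$ with kernel $g(y+y')$ has rank at most $d$. It consists of a reflection, convolution with $g$, and a restriction, so its norm is at most $\beta$. Its singular value decomposition reads
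\[
g(y+y')=\sum_{a\le d}\sigma_au_a(y)\overline{w_a(y')},
\]
with $\sigma_a\le\beta$ and continuous unit vectors $u_a,w_a$. Set $y'=y$, take moduli and integrate.
\end{proof}

\begin{lemma}[Cartwright \cite{Car}; see {\cite[Theorem 2.3]{Hay}}]\label{cart}
For every positive integer $p$ there is a constant $A_p$ with the following property. If $f(z)=\sum_ka_kz^k$ is holomorphic in $|z|<1$ and takes no value more than $p$ times, then
\[
|f(z)|\le A_p\,(1-|z|)^{-2p}\max_{0\le k\le p}|a_k| .
\]
\end{lemma}

\section{Existence and uniqueness of the extremal solution}

\begin{theorem}\label{exist}
Let $M$ have cycle bound $\ell$, let $|\theta|\le\pi/\ell$, and let $Q=M+Z$ with $Z$ diagonal in $\Pi_\theta$.

1. The NARE \eqref{nare} has a unique $\theta$-extremal solution $\Phi(Z)$. The spectral subspaces of $H$ for $\Pi_\theta$ and $-\Pi_\theta$ are spanned by $\binom{I}{\Phi(Z)}$ and $\binom{\Psi(Z)}{I}$, where $\Psi(Z)$ solves the dual equation.

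2. The matrix $\Phi(Z)$ is holomorphic in $Z$ and does not depend on the admissible choice of $\theta$.

3. If $Z'$ is also a diagonal matrix in $\Pi_\theta$, the spectral radius of $\Psi(Z)\Phi(Z')$ is less than $1$.
\end{theorem}

\begin{proof}
By Lemma \ref{weights} with small $\eta$, there is a positive diagonal $V$ such that
\begin{equation}\label{accr}
\re(\chi x^*VQx)>0\qquad(x\ne0).
\end{equation}
Put $[x]=x^*VJx$ and $x(y)=e^{-\chi Hy}x$. For $x\ne0$,
\[
\frac{d}{dy}[x(y)]=-2\re\big(\chi x(y)^*VQx(y)\big)<0 .
\]
An eigenvalue on the boundary of $\Pi_\theta$ would make $[x(y)]$ constant for its eigenvector, so there is none.

On the spectral subspace for $\Pi_\theta$ we have $x(y)\to0$ as $y\to+\infty$. Hence $[x]>0$ for its nonzero vectors. In the same way, $[x]<0$ on the spectral subspace for $-\Pi_\theta$. The two dimensions are therefore at most $n$ and $m$, and they add up to $N$. It follows that the subspaces are the graphs of matrices $\Phi$ and $\Psi$. These are strict contractions for the norms given by the two diagonal blocks of $V$.

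Invariance of the two graphs is equivalent to \eqref{nare} and its dual. For any solution $X$ of \eqref{nare}, $H$ is similar to a block triangular matrix with diagonal blocks $D-CX$ and $-(A-XC)$. The first block represents $H$ on the graph of $X$. This proves part 1.

The spectral projector is holomorphic in $Z$, and hence so is $\Phi$. If two angles are admissible for $Z$, so is every angle between them. No eigenvalue meets the boundary line as it turns from one to the other, which proves part 2. For part 3, choose $\eta$ so small that the same $V$ serves for $Z$ and $Z'$.
\end{proof}

For a positive diagonal $W$, the matrix $\Phi(W)$ is the minimal nonnegative solution for $M+W$.

\section{The entrywise comparison theorem in class $\mathbb S(\ell,\delta)$}

We join $Z$ to a positive matrix by a segment. Near the positive end, the classical comparison applies. Along the segment, an entry of $\Phi$ is an algebraic function of bounded degree, so its growth is limited. The use of valence to bound the growth of algebraic functions is taken from Roytwarf and Yomdin \cite{RY}.

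\begin{theorem}\label{comp}
There is a constant $\Gamma(N,\delta)\ge1$, depending only on $N$ and $\delta$, such that every NARE of order $N$ in class $\mathbb S(\ell,\delta)$ satisfies
\[
|\Phi(Z)|\le\Gamma(N,\delta)\,\Phi(2|Z|)\le\Gamma(N,\delta)\,\Phi(|Z|).
\]
\end{theorem}

\begin{proof}
The second inequality follows from Lemma \ref{known}. We prove the first in three steps. Put $W=|Z|$, and fix an entry $(j,i)$.

(i) \emph{A domain independent of the data.} Let
\[
Z(\zeta)=3W+\zeta(Z-3W),\qquad
\mathcal D=\{\zeta\in\mathbb C:\operatorname{dist}(\zeta,[0,1])<1/(4\kappa)\}.
\]
Since $|\theta|\le\pi/2-\delta$, both $Z$ and $W$ lie in $\Sigma(\theta,\delta)$. Hence $\re(\chi Z(\zeta))\ge W/\kappa$ for $0\le\zeta\le1$. Also $|Z-3W|\le4W$, so $Z(\zeta)$ lies in $\Pi_\theta$ for all $\zeta\in\mathcal D$. By Theorem \ref{exist},
\[
f(\zeta)=\Phi(Z(\zeta))_{ji}
\]
is holomorphic in $\mathcal D$. For $|\zeta|<1/(4\kappa)$ we have $\re Z(\zeta)\ge2W$. Lemma \ref{known} and part 2 of Theorem \ref{exist} then give
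\begin{equation}\label{small}
|f(\zeta)|\le\Phi(2W)_{ji}\qquad\big(|\zeta|<1/(4\kappa)\big).
\end{equation}
If $f$ is constant, we are done. Assume that it is not.

(ii) \emph{The valence of $f$.} For $w\in\mathbb C$, consider the NARE for $M+Z(\zeta)$ together with the equation $X_{ji}=w$. This is a system in the $mn+1$ unknowns $(\zeta,X)$. It has $mn$ equations of degree at most two and one linear equation. By B\'ezout's inequality \cite[\S12.3]{Ful}, it has at most $2^{mn}$ isolated solutions.

Suppose that $f(\zeta_0)=w$, and put $X_0=\Phi(Z(\zeta_0))$. The derivative of the NARE with respect to $X$ at this point is
\[
\Delta\mapsto-(A-X_0C)\Delta-\Delta(D-CX_0).
\]
It is invertible, because both matrices have their eigenvalues in $\Pi_\theta$. By the implicit function theorem, the only solutions of the NARE near $(\zeta_0,X_0)$ are the points $(\zeta,\Phi(Z(\zeta)))$. Since $f$ is not constant, $(\zeta_0,X_0)$ is an isolated solution of the system.

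Thus $f-w$ has at most $p=2^{N^2}$ distinct zeros in $\mathcal D$. The same bound holds with multiplicities, because a small generic change of $w$ splits multiple zeros into simple ones.

(iii) \emph{The growth of $f$.} Let $\varphi$ map the unit disc conformally onto $\mathcal D$, with $\varphi(0)=0$ and $\varphi'(0)>0$. Choose $r\in(0,1)$ such that $|\varphi(z)|<1/(4\kappa)$ for $|z|\le r$. Both $\varphi$ and $r$ depend only on $\delta$. By \eqref{small} and Cauchy's inequalities, the Taylor coefficients of $f\circ\varphi$ satisfy $|a_k|\le r^{-k}\Phi(2W)_{ji}$. Lemma \ref{cart} gives
\[
|\Phi(Z)_{ji}|=|f(1)|\le A_p\,r^{-p}\big(1-|\varphi^{-1}(1)|\big)^{-2p}\,\Phi(2W)_{ji}. \qedhere
\]
\end{proof}

\section{An explicit norm bound in class $\mathbb S(N,\delta)$}

The constant just obtained is very large, since the valence is exponential in $N^2$. For the norm we can do much better. The logarithm of the next bound is what enters the length of an inversion formula.

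\begin{theorem}\label{norm}
Every NARE of order $N$ in class $\mathbb S(N,\delta)$ satisfies
\[
\|\Phi(Z)\|_\infty\le\Big(\frac4{\sin\delta}\Big)^{9n}.
\]
\end{theorem}

\begin{proof}
Put $W=|Z|$, $\Phi=\Phi(Z)$ and $\Psi=\Psi(Z)$. Quantities belonging to the real matrix $\widetilde Q=M+W$ carry a tilde. Let $P$ be the spectral projector of $H$ for $\Pi_\theta$, and let $\widetilde U=\binom{I}{\widetilde\Phi}$. The range of $P$ is the graph of $\Phi$, so
\begin{equation}\label{defG}
P\widetilde U=\begin{pmatrix}G\\ \Phi G\end{pmatrix}
\end{equation}
for some $n\times n$ matrix $G$. We shall bound $P\widetilde U$ from above and $\det G$ from below, and then use Cramer's rule. There are four steps.

(i) \emph{The real solution on a rotated ray.} Let $U(y)=\widetilde Ue^{-\chi\widetilde Ry}$ for $y\ge0$. The eigenvalues of $\widetilde R$ lie in $\Pi_\theta$ by Theorem \ref{exist}, so $U(y)\to0$ as $y\to\infty$. We claim that
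\begin{equation}\label{Ubound}
\|U(y)\|_\infty\le42n\kappa^2 .
\end{equation}
Let $\lambda\ne0$ lie on the boundary of $\Pi_\theta$. Then $\lambda\in\Sigma(\theta\pm\delta/2,\delta/2)$ for one of the two signs. By \eqref{rows}, Lemma \ref{res} applies to $\widetilde R$ and $\lambda I$ with these angles. Since $1/\sin(\delta/2)\le2\kappa$, it gives
\[
\|\lambda(\widetilde R+\lambda I)^{-1}\|_\infty\le20\kappa^2 .
\]
Take $\|b\|_\infty\le1$ and put $h(y)=e_k^Te^{-\chi\widetilde Ry}b$. For imaginary $\zeta=\chi\lambda$,
\[
\int_0^\infty e^{-\zeta y}h'(y)\,dy=e_k^T\lambda(\widetilde R+\lambda I)^{-1}b-b_k ,
\]
which has modulus at most $21\kappa^2$. Apply Lemma \ref{hankel} to $h'$, extended by zero. It gives $|h(y)|\le\int_0^\infty|h'|\le42n\kappa^2$. Since $\|\widetilde U\|_\infty\le1$ by \eqref{rows}, this proves \eqref{Ubound}.

(ii) \emph{An upper bound for $P\widetilde U$.} Define
\[
g(y)=\begin{cases}\chi e^{-\chi Hy}PJ,&y>0,\\-\chi e^{-\chi Hy}(I-P)J,&y<0.\end{cases}
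\]
For imaginary $\zeta=\chi\lambda$ we have $\int_{\mathbb R}e^{-\zeta y}g(y)\,dy=(Q+\lambda J)^{-1}$. By Lemma \ref{res} with $Y=\lambda J$, every entry of $g(y)W$ has Fourier transform bounded by $5\kappa^2$. The range of $I-P$ has dimension $m$. So Lemma \ref{hankel}, applied to the entries of $g(-y)W$, gives
\begin{equation}\label{gbound}
\sum_l\int_0^\infty\big|(g(-y)W)_{kl}\big|\,dy\le10mN\kappa^2\qquad\text{for each }k.
\end{equation}
Now $U'=-\chi\widetilde HU$ and $H-\widetilde H=J(Z-W)$. Hence
\[
\frac{d}{dy}\Big(e^{\chi Hy}(I-P)U(y)\Big)=-g(-y)(Z-W)U(y).
\]
Integration over $(0,\infty)$ gives
\[
(I-P)\widetilde U=\int_0^\infty g(-y)(Z-W)U(y)\,dy .
\]
We have $|Z-W|\le2W$ and $mn\le N^2/4$. So \eqref{Ubound} and \eqref{gbound} imply
\begin{equation}\label{PU}
\|P\widetilde U\|_\infty\le1+840mnN\kappa^4\le211N^3\kappa^4 .
\end{equation}

(iii) \emph{A lower bound for $\det G$.} The matrix $(I,\ -\Psi)$ annihilates the range of $I-P$. Applying it to \eqref{defG} gives
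\begin{equation}\label{detG}
(I-\Psi\Phi)G=I-\Psi\widetilde\Phi .
\end{equation}
Keep $\Psi$ fixed. For diagonal $Z'$ in $\Pi_\theta$, define
\[
u(Z')=\exp\Big(\frac1n\operatorname{tr}\log\big(I-\Psi\Phi(Z')\big)\Big),
\]
with the principal logarithm. By part 3 of Theorem \ref{exist}, the eigenvalues of $I-\Psi\Phi(Z')$ have positive real parts. So $u$ is holomorphic, $\re u>0$, and $u(Z')^n=\det(I-\Psi\Phi(Z'))$.

Let $Z'$ be $Z$ or $W$. Write $Z'_{kk}=e^{\ii\theta}W_{kk}e^{\ii\psi_k}$ with $|\psi_k|\le\pi/2-\delta$. Put $\rho=\tan(\pi/4-\delta/2)$ and
\[
Z'(\zeta)=e^{\ii\theta}W\diag\left(\frac{\rho+\ii\zeta\tan(\psi_k/2)}{\rho-\ii\zeta\tan(\psi_k/2)}\right).
\]
This matrix lies in $\Pi_\theta$ for $|\zeta|<1$. Moreover, $Z'(0)=e^{\ii\theta}W$ and $Z'(\rho)=Z'$.

Put $u_0=u(e^{\ii\theta}W)$. By the Schwarz lemma, $w=(u(Z')-u_0)/(u(Z')+\bar u_0)$ satisfies $|w|\le\rho$. We have
\[
u(Z')=\frac{u_0+w\bar u_0}{1-w},\qquad \frac{1+\rho}{1-\rho}=\cot\frac\delta2\le2\kappa .
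\]
Hence $|u_0|/(2\kappa)\le|u(Z')|\le2\kappa|u_0|$ for both choices of $Z'$. By \eqref{detG},
\begin{equation}\label{detlow}
|\det G|=|u(W)/u(Z)|^n\ge(2\kappa)^{-2n}.
\end{equation}

(iv) \emph{Cramer's rule.} The number $\Phi_{ji}\det G$ is the determinant of $G$ with its $i$th row replaced by the $j$th row of $\Phi G$. All rows of this determinant are rows of $P\widetilde U$. A determinant is bounded by the product of its absolute row sums. So \eqref{PU} and \eqref{detlow} give
\[
|\Phi_{ji}|\le(844N^3\kappa^6)^n .
\]
Since $\delta<\pi/N$, we have $N\le\pi\kappa$. Finally, $n\le2^n$ and $2\cdot844\pi^3<4^9$. Summing over $i$ proves the theorem.
\end{proof}

\section{Applying the doubling algorithm}

The solution can be computed by the structure-preserving doubling algorithm (SDA) of \cite{GLXu}. With a parameter $\alpha$, it starts from
\[
\begin{pmatrix}E_0&G_0\\H_0&F_0\end{pmatrix}=J(Q-\alpha I)(Q+\alpha I)^{-1}J
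\]
and continues with
\begin{align*}
E_{k+1}&=E_k(I-G_kH_k)^{-1}E_k,& G_{k+1}&=G_k+E_k(I-G_kH_k)^{-1}G_kF_k,\\
F_{k+1}&=F_k(I-H_kG_k)^{-1}F_k,& H_{k+1}&=H_k+F_k(I-H_kG_k)^{-1}H_kE_k .
\end{align*}
The proof below uses the classical fact that Redheffer's star product preserves contractions \cite{Red}.

\begin{theorem}\label{sda}
Under the assumptions of Theorem \ref{exist}, let $\alpha=\gamma e^{\ii\theta}$ with any $\gamma>0$. Then SDA is well defined, and $H_k$ converges R-quadratically to $\Phi(Z)$.
\end{theorem}

\begin{proof}
Use the norm $(x^*Vx)^{1/2}$ from \eqref{accr}, and put $\mathcal K_k=\left(\begin{smallmatrix}E_k&G_k\\H_k&F_k\end{smallmatrix}\right)$. By \eqref{accr}, $\|(Q-\alpha I)x\|<\|(Q+\alpha I)x\|$ for $x\ne0$. So $\mathcal K_0$ exists and is a strict contraction.

Suppose that $\mathcal K_k$ is a strict contraction. Then so are $G_k$ and $H_k$, and the next step is defined. Given $(a,b)\ne0$, solve $c=E_ka+G_kd$ and $d=H_kc+F_kb$. Put $a'=E_kc+G_kb$ and $b'=H_ka+F_kd$. Then
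\[
\mathcal K_k\binom ad=\binom c{b'},\qquad
\mathcal K_k\binom cb=\binom{a'}d,\qquad
\mathcal K_{k+1}\binom ab=\binom{a'}{b'} .
\]
Add the squared norms in the first two relations and cancel $\|c\|^2+\|d\|^2$. This shows that $\mathcal K_{k+1}$ is a strict contraction.

As long as the algorithm is defined, it satisfies the algebraic identity \cite{GLXu,DLL}
\[
\Phi-H_k=(I-H_k\Psi)\,\mathcal S^{2^k}\Phi\,\mathcal R^{2^k}.
\]
Here $\mathcal R$ and $\mathcal S$ are the images of $D-C\Phi$ and $A-B\Psi$ under $z\mapsto(z-\alpha)/(z+\alpha)$. This map takes $\Pi_\theta$ into the open unit disc, so both have spectral radius less than $1$. The matrices $H_k$ are bounded, and the result follows.
\end{proof}

\section{Applying the bounds to fluid queues}

\subsection{Continuation of the transform}

A fluid queue is given by a Markov chain $\phi(t)$ on $N$ phases, with generator $T$, and by rates $c_k\ne0$. We list the $n\ge1$ phases with $c_k<0$ before the $m\ge1$ phases with $c_k>0$. Irreducibility is not assumed. The level at time $t$ is $\int_0^tc_{\phi(u)}\,du$, and $\tau$ is its first return time to zero. Define the $m\times n$ matrix
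\[
F(t)_{ji}=\Pr\big(\tau\le t,\ \phi(\tau)=i\ \big|\ \phi(0)=n+j\big).
\]
Let $\Lambda=\diag(1/|c_k|)$. For $s>0$, the transform $\Phi(s)=\int_0^\infty e^{-st}\,dF(t)$ is the minimal nonnegative solution of \eqref{nare} with $Q=\Lambda(sI-T)$ \cite{BOT,LX}. Thus $M=-\Lambda T$ and $Z=s\Lambda$.

We say that the queue has cycle bound $\ell$ if $M$ does. One may always take $\ell=N$. One may take $\ell=2$ if $T$ is reversible with respect to a positive distribution.

\begin{corollary}\label{cor}
For a queue with $N$ phases and cycle bound $\ell$, the transform $\Phi(s)$ extends holomorphically to $|\arg s|<\pi/2+\pi/\ell$. There is a constant $\Gamma_N\ge1$, depending only on $N$, such that for all $t>0$
\begin{equation}\label{rel}
|\Phi(s)|\le\Gamma_NF(t)\qquad\Big(|\arg s|\le\frac\pi2+\frac\pi{2\ell},\quad|s|\ge\frac1t\Big).
\end{equation}
Moreover,
\begin{equation}\label{abs}
\|\Phi(s)\|_\infty\le(6N)^{9n}\qquad\Big(|\arg s|\le\frac\pi2+\frac\pi{2N},\quad s\ne0\Big).
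\end{equation}
\end{corollary}

\begin{proof}
The extension is given by Theorem \ref{exist}. Put $\delta=\pi/(4\ell)$. In the sector of \eqref{rel}, the equation is in class $\mathbb S(\ell,\delta)$: take $\theta$ with the sign of $\arg s$ and with $|\theta|=\max\{0,|\arg s|-\pi/2+\delta\}$. For $\ell=N$ we have $4/\sin\delta\le6N$, so Theorem \ref{norm} gives \eqref{abs}.

Replacing $T$ by $tT$ turns $F(t)$ into $F(1)$ and $\Phi(s/t)$ into $\Phi(s)$. So we may take $t=1$ in \eqref{rel}. Let $\Gamma$ be the maximum of $\Gamma(N,\pi/(4\ell))$ over $2\le\ell\le N$. Theorem \ref{comp} gives
\[
|\Phi(s)|\le\Gamma\Phi(|s|)\le\Gamma\Phi(1)\quad(|s|\ge1),\qquad
\Phi(\sigma)\le\Gamma\Phi(2\sigma)\quad(\sigma>0).
\]
Iterate the second inequality, and split the integral for $\Phi(2^k)$ at time $1$. This gives
\[
\Gamma^{-k}\Phi(1)\le\Phi(2^k)\le F(1)+e^{1-2^k}\Phi(1).
\]
Choose $k$, depending only on $N$, with $e^{1-2^k}\le\Gamma^{-k}/2$. Then $\Phi(1)\le2\Gamma^kF(1)$. So \eqref{rel} holds with $\Gamma_N=2\Gamma^{k+1}$.
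\end{proof}

\subsection{A formula independent of the model}

We use the trapezoidal rule on a hyperbola, as in \cite{WT}, with the vertex adapted to a narrow sector. For $\ell\ge2$ and $L\ge1$, put
\[
a=\frac\pi{2\ell},\qquad\mu=\frac{5L}a,\qquad h=\frac{\pi a}{22L},\qquad k_0=\Big\lceil\frac5{2h}\Big\rceil,\qquad
s(u)=\mu\big(2a+\sin(\ii u-a/2)\big),
\]
and
\begin{equation}\label{formula}
F_L(t)=\sum_{|k|\le k_0}w_k\,\Phi(s_k/t),\qquad s_k=s(kh),\qquad w_k=\frac{h\,e^{s_k}s'(kh)}{2\pi\ii\,s_k}.
\end{equation}
The terms with indices $k$ and $-k$ are complex conjugates. So the number of NAREs to be solved is
\[
k_0+1\le\frac{110}{\pi^2}\ell L+2\le13\ell L .
\]

\begin{theorem}\label{inv}
Let $0<\varepsilon<1$.

1. Take $\ell=N$ and $L=\ln(1/\varepsilon)+10n\ln(6N)$. Then
\[
\|F_L(t)-F(t)\|_\infty\le\varepsilon
\]
for all $t>0$ and all queues with $N$ phases, $n$ of which have negative rates.

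2. There is a constant $c_N$, depending only on $N$, such that the choice $L=\ln(1/\varepsilon)+c_N$ gives
\[
|F_L(t)-F(t)|\le\varepsilon F(t)\qquad\text{entrywise}
\]
for all $t>0$ and all queues with $N$ phases and cycle bound $\ell$.
\end{theorem}

\begin{proof}
Again take $t=1$. For $u=x+\ii y$ with $|y|\le a/4$, put $\beta=a/2+y\in[a/4,3a/4]$. Then
\[
s(u)=\mu(2a-\sin\beta\cosh x+\ii\cos\beta\sinh x).
\]
Since $\cosh x\le1+|\sinh x|$ and $\sin\beta\le a$, we have $\re(s-\mu a)\ge-|\im s|\tan\beta$. Hence $|\arg s|<\pi/2+a$ and $|s|\ge\mu a\cos\beta\ge\mu a/2>1$.

By \eqref{rel}, $\Phi$ is bounded in this sector. The inversion formula for transforms holomorphic in a sector \cite[Theorem 2.6.1]{ABHN} therefore gives
\[
F(1)=\int_{\mathbb R}f(u)\,du,\qquad f(u)=\frac{e^{s(u)}\Phi(s(u))s'(u)}{2\pi\ii\,s(u)} .
\]
(The inverse transform is continuous and equals $F$ almost everywhere. Since $F$ is right-continuous, they agree at every positive time.)

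In part 1, let $\|\cdot\|$ be the $\infty$-norm and let $b=(6N)^{9n}$. In part 2, let it be the modulus of a fixed entry $(j,i)$, and let $b=\Gamma_NF(1)_{ji}$. By Corollary \ref{cor}, $\|\Phi(s(u))\|\le b$ in the strip. Also $|s'(u)|\le\mu\cosh x$ and $\sin\beta\ge4\beta/5$. Thus
\begin{equation}\label{env}
\|f(x+\ii y)\|\le\frac{b\,e^{10L}}{\pi a}\cosh x\;e^{-(4\beta/a)L\cosh x}.
\end{equation}
Since $4\beta/a\ge1$ and $\cosh x\ge|\sinh x|$, the integral of \eqref{env} along each horizontal line in the strip is at most $I_0=2be^{10L}/(\pi a)$.

Consider a function that is holomorphic and decays uniformly in a strip of half-width $d$, with such integrals bounded by $I_0$. The infinite trapezoidal sum with step $h$ then has error at most $2I_0/(e^{2\pi d/h}-1)$ \cite[Theorem 5.1]{TW}. This extends to matrix functions by applying linear functionals. Here $d=a/4$ and $2\pi d/h=11L$, so the error is at most $5be^{-L}/(\pi a)$.

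On the real axis $\beta=a/2$, and the right-hand side of \eqref{env} decreases in $|x|$. The terms with $|k|>k_0$ therefore contribute at most
\[
\frac{2be^{10L}}{\pi a}\int_{5/2}^\infty\cosh x\;e^{-2L\sinh x}\,dx\le\frac{be^{-L}}{\pi a},
\]
because $\sinh(5/2)>6$. Altogether,
\[
\|F_L(1)-F(1)\|\le\frac{6be^{-L}}{\pi a}\le2\ell\,b\,e^{-L}.
\]
This proves part 1. It proves part 2 with $c_N=\ln(2N\Gamma_N)$.
\end{proof}

\begin{remark}
Part 2 applies to every entry of $F(t)$, however small. For reversible chains it needs at most $26(\ln(1/\varepsilon)+c_N)$ equations. Each equation in \eqref{formula} is covered by Theorem \ref{sda}. The theorem assumes exact values of $\Phi$. The weights are exponentially large in $L$, and we make no claim about accuracy in fixed precision.
\end{remark}

\subsection{A matching lower bound}

\begin{theorem}\label{lower}
Let $4\le\ell<N$, and let $s_1,\dots,s_K,w_1,\dots,w_K$ be fixed complex numbers. Suppose that, for every queue with $N$ phases and cycle bound $\ell$, the continued transform is defined at the nodes and
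\[
\Big\|\sum_{k=1}^Kw_k\Phi(s_k)-F(1)\Big\|_\infty\le\varepsilon .
\]
Then
\[
K\ge\frac\ell{35}\ln\frac1{7\ell\varepsilon}-1 .
\]
In particular, a formula valid for all queues with $N\ge5$ phases satisfies this bound with $\ell=N-1$.
\end{theorem}

\begin{proof}
Let $p=1-\ell^{-2}$. Let $S$ be the $\ell\times\ell$ matrix with $S_{k,k+1}=1$ for $k<\ell$, $S_{\ell1}=p^\ell$, and all other entries zero. Put $A_0=I-S$.

For $x>0$, take $\ell$ phases with rate $1$ and subgenerator $-xA_0$, all of whose exits lead to one absorbing phase with rate $-1$. Any further phases are isolated, and we ignore them. The return time is twice the time spent in the first $\ell$ phases. Hence
\[
\Phi(s)=(xA_0+2sI)^{-1}xA_0\one,\qquad F(1)=(I-e^{-xA_0/2})\one .
\]

The vector with entries $v_k=(pe^{2\pi\ii/\ell})^{-k}$ is a left eigenvector of $A_0$, with eigenvalue $\lambda=1-pe^{2\pi\ii/\ell}$. Since $A_0\one=(1-p^\ell)e_\ell$, we have $\lambda v^T\one=p^{-\ell}-1$. Also $\|v\|_1=(p^{-\ell}-1)/(1-p)$. For $\ell\ge4$,
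\[
|\lambda|\le\frac7\ell,\qquad0<\re\lambda\le\frac{1+2\pi^2}{\ell^2},\qquad|\im\lambda|\ge\frac{15}{4\ell}.
\]
Thus $\|v\|_1/|v^T\one|=|\lambda|\ell^2\le7\ell$. The number $\gamma=\pi\re\lambda/|\im\lambda|$ is at most $35/(2\ell)$.

Multiplying the error by $v^T$ gives
\[
|r(x)-e^{-x\lambda/2}|\le7\ell\varepsilon\quad(x>0),\qquad r(x)=1-\sum_kw_k\frac{x\lambda}{x\lambda+2s_k}.
\]
At $x_j=2\pi j/|\im\lambda|$, the exponential equals $(-1)^je^{-\gamma j}$. Suppose that $e^{-\gamma(2K+2)}>7\ell\varepsilon$. Then $\re r$ alternates strictly in sign at $x_1,\dots,x_{2K+2}$. But $\re r(x)\prod_k|x\lambda+2s_k|^2$ is a real polynomial of degree at most $2K$, which cannot change sign $2K+1$ times. Therefore $\gamma(2K+2)\ge\ln(1/(7\ell\varepsilon))$, and the bound follows.
\end{proof}

\section{Examples}

The first example shows that the angle is optimal for all block sizes $m$ and $n$.

\begin{example}
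Let $T=S-I$, where $S$ is the cyclic permutation matrix of order $N$. Give $n$ phases the rate $-m$, and $m$ phases the rate $n$. With $p=1+s$, the eigenvalues of $H$ are the roots of
\begin{equation}\label{char}
(p-m\lambda)^n(p+n\lambda)^m=1 .
\end{equation}
Put $p_*=e^{2\pi\ii/N}$ and $s_*=p_*-1$, so that $\arg s_*=\pi/2+\pi/N$. At $s=s_*$ the matrix $H$ is singular, so no extremal solution exists. Yet $s_*\Lambda$ lies in $\Pi_\theta$ for all $\theta$ slightly larger than $\pi/N$. Thus the range of $\theta$ in Theorem \ref{exist} cannot be enlarged.

The point $s_*$ is also a singularity of the transform. For $|p|>1$, the Gershgorin discs $|\lambda-p/m|\le1/m$ and $|\lambda+p/n|\le1/n$ of $H$ are disjoint. Let $t(p)$ be the sum of the $n$ eigenvalues in the first disc. This function is holomorphic, and $t(p_*p)=p_*t(p)$ by \eqref{char}. It equals $\operatorname{tr}(D-C\Phi(s))$ for $p>1$. The equality persists in the region $|p|>1$, $|\arg p|<2\pi/N$, because there $s\in\Pi_{(\arg p)/2}$.

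If $\Phi$ extended holomorphically to $s_*$, then $t(p)$ would have a finite right derivative at $p=1$. At $p=1$, equation \eqref{char} has a double root at zero and its other roots are simple. As $p\downarrow1$, the two small roots are $\pm\sqrt{2(p-1)/(mn)}\,(1+o(1))$. Only the positive one lies in the first disc. Hence the derivative is infinite, a contradiction.
\end{example}

The second example shows that the constant in Theorem \ref{comp} must depend on both $\delta$ and $N$.

\begin{example}\label{ex2}
Let $m=n=1$ and $T=\left(\begin{smallmatrix}-1&1\\1&-1\end{smallmatrix}\right)$, with rates $-1$ and $\eta>0$. The NARE is
\[
\eta X^2-(1+\eta)(1+s)X+1=0 .
\]
Here $V=\diag(1,\eta)$, and the contraction property of Section 3 gives only $|\Phi(s)|<\eta^{-1/2}$. In fact $\Phi(s)\to1/(1+s)$ as $\eta\to0$. For $s=e^{\ii(\pi-2\delta)}$, the equation is in class $\mathbb S(2,\delta)$, and this limit has modulus $1/(2\sin\delta)$. Therefore $\Gamma(2,\delta)\ge1/(2\sin\delta)$.

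Next, let $m=N-1$ phases with rate $1$ be visited in succession, each for an exponential time of mean $1$. Let them be followed by an absorbing phase with rate $-1$. Then $\ell=2$ is a cycle bound, and $\Phi(s)_{11}=(1+2s)^{-m}$. Taking $s=\ii/2$ shows that $\Gamma(N,\delta)\ge2^{(N-1)/2}$ for $\delta\le\pi/4$.
\end{example}

\section{Conclusions}

Consider an M-matrix with nonnegative row sums plus a complex diagonal. We have shown that the comparison between the extremal solution and a real minimal solution survives outside the class of H-matrices. It holds for rotations up to, but short of, the optimal angle $\pi/N$, with a constant depending only on $N$ and on the angular margin. For fluid queues with nonzero rates, this removes the rates and the time from the number of NAREs needed for Laplace inversion. For fixed $N\ge5$ and $\varepsilon\to0$, the shortest linear formula valid for all such queues has $\Theta(N\log(1/\varepsilon))$ nodes, with absolute constants. This holds for absolute error and for entrywise relative error.

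Two quantitative questions remain open. We do not know whether $\ln\Gamma(N,\delta)$ can be bounded by a polynomial in $N$ and $\ln(1/\delta)$, which would make $c_N$ polynomial in $N$. We also do not know whether the bound \eqref{abs} can be replaced by a polynomial in $N$, which would reduce the count in part 1 of Theorem \ref{inv} to $O(N\log(N/\varepsilon))$.

\end{document}
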